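# Minimum Disagreement with k Pieces and Arbitrarily Many Labels in Randomized Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem RUN(k,n).

> An array $(y_1,\dots,y_n)$ of labels from an arbitrary set and a number $k$ are given. Change as few entries as possible so that the array consists of at most $k$ runs of equal labels.

This is the minimum disagreement problem for classifiers with $k$ constant pieces on the real line. Dynamic programming solves it in $O(kn)$ steps, which is quadratic in the worst case. We give a Monte Carlo algorithm that finds an exact optimum in $O(n^{1.77})$ steps, for any given $k$ and any number of labels. To our knowledge, this is the first truly subquadratic bound.

The method also solves Birkendorf's Optimal Array Decomposition problem in $O(N^{1.39})$ steps if the losses are integers of constant range, given in a table with $N$ entries. Both bounds use fast matrix multiplication. Without it, the second bound becomes $\tilde O(N^{3/2})$. We show that an exponent below $3/2$ for either problem yields truly subcubic triangle detection.

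## 1 Introduction

Our subject is the following problem, which we call RUN(k,n).

> An array $(y_1,\dots,y_n)$ of labels from an arbitrary set and a number $k\le n$ are given. Change as few entries as possible so that the array consists of at most $k$ runs of equal labels.

If the $y_i$ are the classes of sample points $x_1<\dots<x_n$, a solution is a classifier with at most $k$ constant pieces and minimum training error. If they are the colors of pixels, it is the most faithful run-length code with at most $k$ runs.

RUN is a special case of the problem OAD(k,n) (*Optimal Array Decomposition*) of Birkendorf [5]. There, the positions $1,\dots,n$ are divided into at most $k$ blocks, and each block receives one of $m$ types. Position $i$ incurs the loss $\ell(t,i)$ in a block of type $t$, and the total loss is to be minimized.

For two labels, early algorithms are due to Maass [12], Fulton, Kasif and Salzberg [9], and Birkendorf [5]. This case can now be solved in linear time (see [10]). For $m$ types, the algorithm DYN of [5] takes $O(m^2kn)$ steps. Routine bookkeeping reduces this to $O(mkn)$ for OAD and to $O(kn)$ for RUN. Elomaa and Rousu [8] asked whether the known algorithms for such splitting problems are the best possible.

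For few labels, the quadratic bound can be avoided with existing tools. Merging two nodes of the DYN-tree of [5] amounts to $O(m^3)$ min-plus convolutions, for which subquadratic algorithms are available [3, 6, 7]. But a node stores a function for every pair of labels, so this approach fails when $m$ is large. We know of no earlier bound $O(n^{2-\varepsilon})$ for RUN with unrestricted $k$ and $m$.

We work on a word RAM, and $\tilde O$ hides polylogarithmic factors. Let $\omega\in[2,3]$ be any constant such that two $h\times h$ matrices of $\beta$-bit integers can be multiplied in $\tilde O(h^\omega\beta)$ steps. The schoolbook method with fast integer multiplication gives $\omega=3$. One may take $\omega=2.372$ by [2], and any $\omega>9/4$ by the recent work [14, 15]. Our algorithms treat one given value of $k$. They always return a feasible solution, which is optimal with probability at least $1-1/n$.

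Section 2 translates both problems into path problems and provides a subroutine for joining paths.

Section 3 contains the main result. The algorithm $\mathrm{HUB}_{\mathrm{RUN}}$ solves RUN(k,n) in
$$\tilde O\big(n^{(3\omega-1)/(\omega+1)}\big)$$
steps. This is truly subquadratic for every $\omega<3$. It is $O(n^{1.82})$ by [2] and $O(n^{1.77})$ by [14, 15]. Hence it improves on $O(kn)$ for $k\ge n^{0.77}$.

Section 4 treats OAD with integer losses of constant range. We achieve $\tilde O(m^{\omega-1}n\min\{m,n/k\})$ steps. In terms of the table size $N=mn$, this lowers the worst case from $O(N^2)$ for dynamic programming to $\tilde O(N^{2\omega/(\omega+1)})$.

Section 5 states the consequences for learning.

Section 6 reduces triangle detection to both problems. In particular, the linear time bound for two labels cannot extend to arbitrarily many labels unless triangles can be detected in time quadratic in the number of vertices.

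Several of our tools are borrowed. Penalizing blocks and exchanging parts of two solutions follows Aggarwal, Schieber and Tokuyama [1], although their Monge condition is not available here. Small weights are encoded by polynomials as in [4], and confining values to a thin strip is the idea behind near-convex convolution [6]. Random hubs go back to [17], and their combination with matrix multiplication at geometric scales to [19]. Our threshold tables resemble those of [11], and our grid resembles the buckets of [13]. The main new step is Lemma 4. It contracts an instance of RUN to about $n/s$ vertices in time $\tilde O(ns^2)$, however many labels occur.

## 2 Paths of Small Slack

We maximize gains instead of minimizing losses. For OAD with losses in $\{0,\dots,W\}$, where $W\ge1$ is a constant, put $\gamma(t,i)=W-\ell(t,i)$. For RUN, put $W=1$, and let $\gamma(t,i)$ be 1 if $y_i=t$ and 0 otherwise.

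A *packing* $P$ is a set of disjoint nonempty blocks, each with a type. The blocks need not cover the array. The gain of $P$ is the sum of $\gamma(t,i)$ over all covered positions $i$, where $t$ is the type of the block containing $i$. Gains are nonnegative, so blocks can be extended over uncovered positions at no cost. It therefore suffices to find a packing of maximum gain among those with at most $k$ blocks. We call such a packing *optimal*.

For a penalty $\lambda\ge0$, let $\mathrm{val}_\lambda(P)=\mathrm{gain}(P)-\lambda|P|$. Let $\Phi_\lambda$ be the maximum of this value over packings of any size.

**Lemma 1.** *By maximizing $\mathrm{val}_\lambda$ for $O(\log n)$ penalties, one can find a multiple $\lambda$ of $1/n$ with $0<\lambda\le\lceil Wn/k\rceil$ such that every optimal packing $P^*$ satisfies*
$$\mathrm{val}_\lambda(P^*)\ \ge\ \Phi_\lambda-(2\lambda+1).$$

**Proof:** For the penalty 0, there is a maximizer consisting of $n\ge k$ singletons. For the penalty $\lceil Wn/k\rceil$, every maximizer has at most $k$ blocks, because its value is nonnegative and its gain is at most $Wn$. Bisection therefore yields a penalty $\lambda$, a maximizer $P$ for $\lambda$, and a maximizer $Q$ for $\lambda-1/n$, with $|P|\le k\le|Q|$. Since $|Q|\le n$,
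$$\mathrm{val}_\lambda(Q)\ge\Phi_{\lambda-1/n}-1\ge\Phi_\lambda-1 .$$

For $0\le x\le n$, split both packings after position $x$. Let $R_x$ consist of the left part of $Q$ and the right part of $P$, and let $R'_x$ consist of the other two parts. We have $R_0=P$, $R_n=Q$ and $|R_{x+1}|\le|R_x|+1$. So $|R_x|=k$ for some $x$.

Splitting preserves the total gain and creates at most two blocks. Thus
$$\mathrm{val}_\lambda(R_x)+\mathrm{val}_\lambda(R'_x)\ge2\Phi_\lambda-1-2\lambda .$$
The second summand is at most $\Phi_\lambda$, so $R_x$ satisfies the claimed bound. The packing $P^*$ has at least the gain of $R_x$ and no more blocks. ■

We represent packings by paths in an acyclic graph $\Gamma$. Its vertices are the *cuts* $0,\dots,n$ and the *cells* $(t,i)$. Each arc has a *count* and a *gain*.

| arc | from | to | count | gain |
|---|---|---|---|---|
| skip | $i-1$ | $i$ | 0 | 0 |
| open | $i-1$ | $(t,i)$ | 1 | $\gamma(t,i)$ |
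| extend | $(t,i-1)$ | $(t,i)$ | 0 | $\gamma(t,i)$ |
| close | $(t,i)$ | $i$ | 0 | 0 |

Paths from $0$ to $n$ correspond to packings, and the count of a path is the number of its blocks.

For RUN we use a smaller graph $\Gamma'$. It keeps only the cells $[i]=(y_i,i)$. Let $\nu(i)$ be the next position after $i$ with label $y_i$, or $\infty$ if there is none. The extending arcs of $\Gamma'$ lead from $[i]$ to $[\nu(i)]$ and have count 0 and gain 1. Paths now correspond to packings in which every block begins and ends with its own label. Any packing can be trimmed to this form without losing gain or adding blocks.

The graphs have $O(mn)$ and $O(n)$ arcs, respectively. Dynamic programming over vertices and counts gives the bounds $O(mkn)$ and $O(kn)$ mentioned above. Maximizing $\mathrm{val}_\lambda$ takes only one pass over the arcs.

From now on, fix $\lambda$ as in Lemma 1 and put $S=2\lambda+1$. We call $(u,v,c,g)$ a *record* if some path from $u$ to $v$ has count $c$ and gain $g$. The *concatenation* of the records $(u,w,c,g)$ and $(w,v,c',g')$ is $(u,v,c+c',g+g')$.

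Let $\pi(v)$ be the maximum of $g-\lambda c$ over all records $(0,v,c,g)$. One pass computes all these numbers, and $\pi(n)=\Phi_\lambda$. The *slack* of a record is
$$\pi(v)-\pi(u)+\lambda c-g .$$
Slack is nonnegative and additive under concatenation. A record is *good* if its slack is at most $S$.

For the analysis, fix a path $P^*$ that represents an optimal packing. By Lemma 1, every subpath of $P^*$ has a good record. A vertex set $U$ containing $0$ and $n$ divides $P^*$ into subpaths between consecutive visits to $U$. We call them the *$U$-links*. If $U'\subseteq U$, then every $U'$-link is a concatenation of $U$-links.

Let $\mathcal R$ be a set of records, $U$ a set of vertices, and $C,D\ge1$. Consider all concatenations of members of $\mathcal R$ whose endpoints lie in $U$, including the trivial records $(u,u,0,0)$ for $u\in U$. We define $\mathrm{JOIN}(\mathcal R,U,C,D)$ as the set of those that are good and have count at most $C$ and gain at most $D$.

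**Lemma 2.** *For $|U|=h$, the set $\mathrm{JOIN}(\mathcal R,U,C,D)$ can be computed in $\tilde O(|\mathcal R|+h^\omega d)$ steps, where $d=\min\{C(\lambda+1),\,C+D\}$.*

**Proof:** Call a record *small* if it is good, has its endpoints in $U$, and respects the bounds $C$ and $D$. Slack, count and gain are nonnegative and additive. So if a concatenation within $U$ is small, all its consecutive parts are small.

We start with the trivial records and the small members of $\mathcal R$. In each round, we form all small concatenations of two current records. The graph is acyclic, so a chain of nontrivial records within $U$ has fewer than $h$ members. Hence $\lceil\log_2h\rceil$ rounds suffice.

To perform a round, put $q=\lfloor2S\rfloor+1$ and square the matrix
$$M(u,v)=\sum_{(u,v,c,g)\text{ current}}X^c\,Y^{g\bmod q}.$$
No cancellation occurs, so the monomials $X^cY^e$ of $M^2(u,v)$ come exactly from the concatenations of two current records. Such a concatenation has slack between $0$ and $2S$. Given $u$, $v$ and $c$, its gain thus lies in a known interval of length $2S<q$. The congruence $g\equiv e\pmod q$ then determines the gain. We can therefore read off all concatenations and keep the small ones.

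It remains to bound the degrees. The $Y$-degree of $M$ is less than $\min\{q,D+1\}$, and the $X$-degree is at most $C$. This leaves $O(C(\lambda+1))$ possible monomials. For $\lambda<1$, this number is $O(C)$ and hence $O(d)$.

Now let $\lambda\ge1$. If $v$ is reachable from $u$, then it is reachable by closing, skipping and opening at most once. Hence $\pi(v)\ge\pi(u)-\lambda$, and every good record satisfies
$$\lambda c\le g+S+\lambda=g+3\lambda+1 .$$
So the $X$-degree is also at most $D/\lambda+4$. As $q\le7\lambda$, the number of possible monomials is at most $(D/\lambda+5)\min\{7\lambda,D+1\}=O(D)$.

In both cases, Kronecker substitution turns the entries of $M$ into integers with $\tilde O(d)$ bits. A round thus costs $\tilde O(h^\omega d)$ steps. ■

Our algorithms start from records whose paths are known, apply JOIN repeatedly, and select one record from $0$ to $n$. A path for this record is found by *backtracking*, as follows.

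We undo the rounds in reverse order and split each record into two from which it arose. One split takes $\tilde O(hd)$ steps if we try all first parts. The nontrivial records at hand always form a chain from $0$ to $n$, so they have distinct first vertices. Thus at most $h$ of them are split per round of a call, and backtracking stays within the bound of Lemma 2.

## 3 The Algorithm $\mathbf{HUB}_{\mathrm{RUN}}$

We work in $\Gamma'$ and assume $n\ge2$. The gain of a path is the number of cells that it enters. In particular, $c\le g$ holds for every record.

The idea is to choose random cells as *hubs*. An optimal solution cannot classify many examples correctly without meeting a hub. So it suffices to describe paths of small gain between hubs, and then to join these paths while the hubs are thinned out.

Let $s\le n$ be a power of two, to be chosen later. Put $B=\lceil4s\ln n\rceil$, and let $J\ge1$ be minimal with $2^JB\ge n$. We draw sets $U_0\supseteq\dots\supseteq U_J$, each of which contains the cuts $0$ and $n$.

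- Each cell enters $U_0$ independently with probability $1/s$.
- For $0<j<J$, each cell of $U_{j-1}$ stays in $U_j$ independently with probability $1/2$.
- The last set is $U_J=\{0,n\}$.

With probability at least $1-1/n$, the following two properties hold.

**(a)** For all $j$, every $U_j$-link has gain at most $2^jB$.

**(b)** For all $j$, we have $|U_j|=O(n/(2^js)+\log n)$. Moreover, any sequence of at most $B$ consecutive occurrences of a label contains $O(\log n)$ cells of $U_0$.

Indeed, (a) is trivial for $j=J$. If it fails for some $j<J$, then $2^jB$ consecutive cells of $P^*$ avoid $U_j$. For each $j$, this has probability at most $ne^{-B/s}\le n^{-3}$. By Chernoff bounds, (b) fails with probability at most $n^{-2}$ for suitable constants. The algorithm checks (b) and returns a single run if it fails.

Let the *grid* $Z$ consist of the cut $n$ and all cuts divisible by $s$. Put $V=U_0\cup Z$.

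A path of small gain may span the whole array, and we cannot afford to scan the array for every hub and every count. We therefore index our table by gain instead of position. For $u\in V$ and $0\le c,g\le B$, let
$$E_u(c,g)=\text{the smallest cut }x\text{ such that }(u,x,c,g)\text{ is a record},$$
or $\infty$ if there is no such cut. By skipping, $(u,x,c,g)$ is a record for all cuts $x\ge E_u(c,g)$.

Write $\nu^a$ for the $a$-fold iterate of $\nu$. For $1\le a\le B$, put
$$F(x,a)=\min_{i>x}\nu^{a-1}(i),$$
where an empty minimum is $\infty$. This is the earliest end of a block of gain $a$ to the right of the cut $x$. All values $\nu^a(i)$ and $F(x,a)$ with $a\le B$ are found in $O(nB)$ steps, the latter as suffix minima.

**Lemma 3.**

1. *If $u$ is a cut, then $E_u(0,0)=u$ and $E_u(0,g)=\infty$ for $g>0$. If $u=[i]$, then $E_u(0,g)=\nu^g(i)$.*
2. *For $c\ge1$,*
$$E_u(c,g)=\min_{1\le a\le g}F\big(E_u(c-1,g-a),\,a\big).$$

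**Proof:** A path of count 0 can only extend the current block, close it, and skip. This gives part 1.

In part 2, every finite term on the right is the end of a path of count $c$ and gain $g$. Conversely, take any such path from $u$ to a cut, and let $a$ be the gain of its last block. This block is opened from a cut $x\ge E_u(c-1,g-a)$. It ends no earlier than $F(x,a)$, and $F$ is nondecreasing in $x$. ■

Next we convert the tables into records. Comparing every table entry with every hub would be too slow. Instead, we look only $s$ positions beyond each entry and let longer gaps pass through the grid. Let $\mathcal R$ consist of the following records.

**(R1)** The records $(z,z',0,0)$ for consecutive grid cuts, and the records $([i],[\nu^g(i)],0,g)$ with $g\le B$ and both cells in $U_0$.

**(R2)** For each finite entry $e=E_u(c,g)$, the record $(u,z,c,g)$, where $z$ is the first grid cut with $z\ge e$.

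**(R3)** For each finite entry $e=E_u(c,g)$, each position $i$ with $e<i\le e+s$, and each $a\in\{1,\dots,B\}$ with $[\nu^{a-1}(i)]\in U_0$, the record
$$(u,\,[\nu^{a-1}(i)],\,c+1,\,g+a).$$

In (R3), the path reaches $e$, skips to $i-1$, opens a block, and extends it $a-1$ times. Paths for all these records can be recovered if we store the minimizers in Lemma 3.

**Lemma 4.**

1. *Every record $(u,v,c,g)$ with $u,v\in V$ and $g\le B$ is a concatenation of members of $\mathcal R$.*
2. *If (b) holds, then $\mathcal R$ can be computed in $\tilde O(ns^2)$ steps.*

**Proof:** Recall that $c\le g\le B$. If $v$ is a cut, then $v\in Z$ and $v\ge E_u(c,g)$. We use one record from (R2), followed by grid steps from (R1). If $v$ is a cell and $c=0$, then the path only extends a block, and its record is in (R1).

Now let $v$ be a cell and $c\ge1$. The last opening arc of the path enters some cell $[i]$, and only extending arcs follow. So $v=[\nu^{a-1}(i)]$ for some $a\le g$, and
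$$e=E_u(c-1,g-a)\le i-1 .$$
If $i\le e+s$, the record is in (R3).

Otherwise, let $z$ be the last grid cut with $z\le i-1$. Then $z\ge i-s>e$. Therefore $(u,z,c-1,g-a)$ is a record, and the first case applies to it. The remaining record $(z,v,1,a)$ is produced by (R3) from the entry $E_z(0,0)=z$, because $z<i\le z+s$. This proves part 1.

For part 2, we first list for every position $i$ the numbers $a\le B$ with $[\nu^{a-1}(i)]\in U_0$. This takes $O(nB)$ steps, and each list has length $O(\log n)$ by (b). There are $|V|(B+1)^2=\tilde O(ns)$ table entries. Each costs $O(B)$ steps in Lemma 3 and $O(s\log n)$ steps in (R2) and (R3). Rule (R1) takes $O(nB)$ steps. ■

The complete algorithm is shown in Fig. 1.

```
(* PHASE 1: Penalty and Hubs *)
compute λ (Lemma 1) and π;
draw U_0, ..., U_J and check (b);

(* PHASE 2: Contraction *)
foreach u ∈ V do compute E_u (Lemma 3); od;
R ← the records given by (R1), (R2), (R3);

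(* PHASE 3: Thinning *)
R_0 ← JOIN(R, V, B, B);
for j = 1 to J do
    R_j ← JOIN(R_{j-1}, U_{j-1}, 2^j B, 2^j B);
od;

(* PHASE 4: Output *)
select (0, n, c, g) ∈ R_J with c ≤ k and g maximum;
if there is none then output a single run;
                 else backtrack and extend the blocks to cover the array; fi;
```

**Fig. 1.** The algorithm $\mathrm{HUB}_{\mathrm{RUN}}$.

Assume (a) and (b). We claim that $\mathcal R_j$ contains the records of all $U_j$-links. These records are good, and by (a) their count and gain are at most $2^jB$. For $j=0$, the claim therefore follows from Lemma 4. For $j>0$, it follows by induction, since every $U_j$-link is a concatenation of $U_{j-1}$-links.

The only $U_J$-link is $P^*$. Every computed record belongs to an actual path, so PHASE 4 returns an optimal solution.

PHASE 1 takes $\tilde O(n)$ steps, and PHASE 2 takes $\tilde O(ns^2)$. By Lemma 2, the call that produces $\mathcal R_j$ takes
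$$\tilde O\Big(\big(\tfrac{n}{2^js}+1\big)^{\omega}\,2^jB\Big)=\tilde O\big(n^\omega s^{1-\omega}+n\big)$$
steps, apart from reading records produced earlier. Here we used $2^JB=\tilde O(n)$. There are $O(\log n)$ calls, so the total time is
$$\tilde O\big(ns^2+n^\omega s^{1-\omega}\big).$$
The choice $s=\Theta(n^{(\omega-1)/(\omega+1)})$ balances the two terms. At $\omega=9/4$ the resulting exponent is $23/13<1.77$. This proves our main result.

**Theorem 5.** *For any given $k$ and any number of labels, RUN(k,n) can be solved with probability at least $1-1/n$ in $\tilde O(n^{(3\omega-1)/(\omega+1)})$ steps. In particular, $O(n^{1.77})$ steps suffice.*

## 4 Generalizing the Scheme to Loss Tables

We turn to OAD with an $m\times n$ table of losses in $\{0,\dots,W\}$, and we work in $\Gamma$. By duplicating types and appending columns of gain zero, we may assume that $m$ and $n\ge2$ are powers of two. Put $\mu=\min\{\lambda+1,m\}$.

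The cut $i$ and the cells $(t,i)$ are said to have *position* $i$. No arc increases the position by more than one, so the vertices at one position separate the graph. We combine these separators with random cuts.

Let $J=\log_2n$ and $L_j=\min\{2^jm,n\}$. The *segments of stage $j$* are the intervals $[b,b+L_j]\subseteq[0,n]$ with $b$ divisible by $L_j$. At stage 0 all cuts are *alive*. Each cut survives to the next stage independently with probability $1/2$, except that none survives to stage $J$. The hub set $U_j$ consists of

- the cuts $0$ and $n$,
- the cuts alive at stage $j$, and
- all vertices whose position is a multiple of $L_j$ strictly between $0$ and $n$.

Then $U_0\supseteq\dots\supseteq U_J=\{0,n\}$. Every $U_j$-link lies within one segment of stage $j$, so its gain is at most $WL_j$.

Now put $B=\lceil4\ln n\rceil$. With probability at least $1-1/n$, the following two properties hold.

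**(a′)** For all $j$, every $U_j$-link has count at most $2^jB$.

**(b′)** For $j\ge1$, each segment of stage $j$ contains $O(L_j/2^j+\log n)$ vertices of $U_{j-1}$.

Property (a′) is trivial for $j=J$. For $j<J$, note that different opening arcs of a path leave different cuts. A violation thus requires $2^jB$ consecutive cuts of $P^*$ of which none is alive at stage $j$. For each $j$, this has probability at most $(n+1)n^{-4}$.

In (b′), Chernoff bounds control the number of living cuts. Cells occur in $U_{j-1}$ only if $L_{j-1}<n$. In that case $L_j/2^j=m$, and the segment contains at most $3m$ of them. As before, the algorithm returns a single block if (b′) fails.

For every segment $I$ of stage $j$, we compute a set $\mathcal R_j(I)$ of records that includes those of all $U_j$-links within $I$.

**Lemma 6.** *Suitable sets $\mathcal R_0(I)$ can be computed in $\tilde O(m^{\omega-1}n\mu)$ steps altogether.*

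**Proof:** All cuts belong to $U_0$. So a $U_0$-link is a skipping arc or belongs to a single block. Within each segment, we list the records of

- all skipping arcs,
- all blocks of length one, and
- all paths between hubs that begin or end in a cell and have no cut in their interior.

There are $O(mL_0)$ of these per segment, hence $O(mn)$ in total. Prefix sums give each gain in constant time.

Any remaining link is an entire block of length at least two, leading from a cut $x$ to a cut $x'$. Let $[b,b+L]$ be the smallest dyadic interval containing $x$ and $x'$, and let $z$ be its midpoint. Then $2\le L\le L_0\le m$ and $x<z<x'$. So the link passes through a cell $(t,z)$.

For each dyadic interval of length $L$ with $2\le L\le L_0$, we divide the types into $m/L$ groups of size $L$. For each group, let $U$ consist of the $L+1$ cuts of the interval and the $L$ cells $(t,z)$ with $t$ in the group. We list the $O(L^2)$ records of partial blocks that lead from one of these cuts to one of these cells, or conversely. Then we apply JOIN with $C=1$ and $D=WL$. Links have good records, so these calls find all remaining links.

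For one value of $L$, the calls cost
$$\tilde O\Big(\frac nL\cdot\frac mL\cdot L^\omega\min\{\lambda+1,L\}\Big)\le\tilde O(m^{\omega-1}n\mu).$$
There are at most $\log_2m$ values of $L$. ■

Let $I$ be a segment of stage $j\ge1$. It consists of one or two segments of stage $j-1$. We apply JOIN to the union of their record sets, using the vertices of $U_{j-1}$ in $I$ and the bounds $C=2^jB$ and $D=WL_j$. By (a′) and induction, the result is a suitable set $\mathcal R_j(I)$. At stage $J$ we obtain the record of $P^*$, and we finish as in PHASE 4 of Fig. 1.

In these calls we have $d=\tilde O(2^j\mu)$ and $1\le L_j/2^j\le m$. Stage $j$ therefore costs
$$\tilde O\Big(\frac n{L_j}\Big(\frac{L_j}{2^j}\Big)^{\omega}2^j\mu\Big)
=\tilde O\Big(n\Big(\frac{L_j}{2^j}\Big)^{\omega-1}\mu\Big)
\le\tilde O(m^{\omega-1}n\mu).$$
Computing $\lambda$ and $\pi$ takes $\tilde O(mn)$ steps, and Lemma 1 gives $\lambda+1=O(n/k)$. Hence we have shown

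**Theorem 7.** *For $m$ types and integer losses of constant range, OAD(k,n) can be solved with probability at least $1-1/n$ in $\tilde O(m^{\omega-1}n\min\{m,n/k\})$ steps.*

Put $N=mn$, and run the faster of this algorithm and the $O(mkn)$ dynamic program. This takes $\tilde O(NT)$ steps, where
$$T=\min\{k,\ m^{\omega-2}n/k,\ m^{\omega-1}\}.$$
The first two terms give $T^2\le m^{\omega-2}n$. The third gives $T^{(3-\omega)/(\omega-1)}\le m^{3-\omega}$. Multiplying these inequalities yields $T^{(\omega+1)/(\omega-1)}\le N$.

**Corollary 8.** *For a table of $N$ integer losses of constant range, OAD(k,n) can be solved with probability at least $1-1/n$ in $\tilde O(N^{2\omega/(\omega+1)})$ steps. This is $O(N^{1.39})$ with fast matrix multiplication and $\tilde O(N^{3/2})$ with the schoolbook matrix product.*

## 5 Applications in Agnostic Learning

Take a sample $(x_1,y_1),\dots,(x_n,y_n)$ with distinct real points $x_i$, as in [5], and sort it by these points. A function with at most $k$ constant pieces induces a decomposition of the label array into at most $k$ blocks. Every such decomposition arises in this way. Theorems 5 and 7 therefore give the following.

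**Corollary 9.** *For a sample of $n$ distinct points and a given $k$, a function with at most $k$ constant pieces and minimum empirical loss can be found with probability at least $1-1/n$*

1. *in $O(n^{1.77})$ steps for the zero-one loss and any set of classes;*
2. *in $\tilde O(m^{\omega-1}n\min\{m,n/k\})$ steps if the function takes its values in a given set of size $m$, and the loss has integer values of constant range and can be evaluated in constant time.*

The second part covers, for example, classification with small integer misclassification costs.

The first part also applies to pixel matrices. Read a picture with $n$ pixels row by row. For a given budget of $k$ runs, we find the run-length code that alters the fewest pixels in $O(n^{1.77})$ steps, regardless of the size of the palette.

## 6 A Reduction from Triangle Detection

Let $H$ be a simple graph on the vertices $1,\dots,v$. We begin with a construction of Potechin and Shallit [16].

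Take four layers of nodes $a_i,b_i,c_i,d_i$, where $1\le i\le v$. Add the arcs $a_i\to a_{i+1}$ and $d_i\to d_{i+1}$ for $i<v$. For every ordered pair $(i,j)$ of adjacent vertices, add $a_i\to b_j$, $b_i\to c_j$ and $c_i\to d_j$.

A path from $a_1$ to $d_v$ that leaves the first layer at $a_i$ and enters the last layer at $d_{i'}$ has $v+2+i-i'$ arcs. So $H$ contains a triangle if and only if some path from $a_1$ to $d_v$ has exactly $k=v+2$ arcs.

We now encode this graph in an array. Number the nodes $a_1,\dots,a_v,b_1,\dots,d_v$ in this order by the even integers $0,2,\dots,M$, where $M=8v-2$. The nodes serve as types. For a type $t$ and $0\le r\le M$, put
$$o_t(r)=\begin{cases}
2,&\text{if } r=t\text{ or } t\to r\text{ is an arc},\\
0,&\text{if } r<t\text{ or } t\to r-1\text{ is an arc},\\
1,&\text{otherwise.}
\end{cases}$$
The cases are disjoint, since nodes are even and arcs lead upwards.

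The gain table consists of *zones* $0,\dots,M$ with four columns each. In zone $r$, every type $t<r$ has gain 1 in the first $o_t(r)$ columns. If $r$ is a node, then type $r$ has gain 1 in the last two columns. All other gains are 0.

This is an instance of OAD with zero-one losses and $m,n,k=\Theta(v)$. To obtain an instance of RUN, we list the types of gain 1, column after column. This array has length $O(v^2)$, and it inherits the zones. In both instances, type $t$ has total gain $o_t(r)$ in zone $r$.

**Lemma 10.** *In either instance, a packing with at most $k$ blocks and gain at least $M+3k$ exists if and only if $H$ contains a triangle.*

**Proof:** A block of type $t$ that begins in zone $p$ and ends in zone $q$ has gain at most
$$q-p+1+\sum_{r=p}^{q}\big(o_t(r)-1\big).$$
The summand is $-1$ for $r<t$ and $+1$ for $r=t$. For $r>t$, it is $+1$ at each successor of $t$, $-1$ immediately after a successor, and 0 elsewhere. So the sum is at most 2, with equality only if $p=t$ and $t\to q$ is an arc. The block thus has gain at most $q-p+3$, and equality requires an arc $p\to q$.

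The differences $q-p$ of disjoint blocks add up to at most $M$. A gain of at least $M+3k$ therefore forces exactly $k$ blocks, whose arcs form a path from $0$ to $M$.

Conversely, take such a path. For each of its arcs $p\to q$, use a block of type $p$ from the third column of zone $p$ to the second column of zone $q$. These blocks are disjoint, and each has gain $q-p+3$. ■

Both instances are built in $O(v^2)$ steps, which gives

**Theorem 11.** *Let $\alpha\ge1$. Suppose that RUN can be solved in $O(n^\alpha)$ steps, or that OAD with a table of $N$ zero-one losses can be solved in $O(N^\alpha)$ steps. Then triangles in graphs with $v$ vertices can be detected in $O(v^{2\alpha})$ steps, with the same error probability.*

With the schoolbook matrix product, Corollary 8 attains the exponent $3/2$. Any smaller exponent yields truly subcubic triangle detection, a task that is equivalent under subcubic reductions to Boolean matrix multiplication [18].

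For tables with $m,k=\Theta(n)$, Theorem 7 takes $\tilde O(n^\omega)$ steps. A polynomial improvement on these instances would detect triangles polynomially faster than the matrix multiplication algorithm in use.

For RUN, a gap remains. Theorem 5 achieves the exponent $(3\omega-1)/(\omega+1)$, whereas Theorem 11 is an obstacle only to exponents below $\omega/2$.
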